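\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\title{A Direct Proof of Non-Linear Strong Data-Processing for\\
Quantum Hockey-Stick Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong data-processing inequalities (SDPI) quantify the distinguishability
that is lost in a noisy channel. Nuradha, George and Hirche proved a
non-linear SDPI for the quantum hockey-stick divergence under channels that
satisfy approximate local differential privacy. Their argument moves to a
divergence whose order depends on the input states, and then compares
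divergences of different orders. In this work, we prove the same inequality,
for all parameters, without either step. We pull one measurement operator
back through the channel, subtract its smallest eigenvalue, and bound what
remains by adding two scalar inequalities. The proof takes a few lines and
uses only the variational formula for the divergence. It also points to
binary measurements that attain the bound for every pair of states.
\end{abstract}

\section{Introduction}

No channel can make two states easier to tell apart, and a noisy channel
usually makes them harder to tell apart. A \emph{linear} strong
data-processing inequality (SDPI) describes this loss by one number, the
contraction coefficient~\cite{Dob56}. A \emph{non-linear} SDPI is more
precise, since it bounds the output divergence by a function of the input
divergence~\cite{PW16}.

For the hockey-stick divergence
$E_\gamma(\rho\Vert\sigma)=\Tr[(\rho-\gamma\sigma)_+]$ of~\cite{SW12}, a
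natural class of noisy channels is the set $\cB^{\gamma,\delta}$ of channels
for which any two outputs have $E_\gamma$ at most $\delta$. These are the
$(\ln\gamma,\delta)$-locally differentially private channels~\cite{HRF23}.
In the classical setting with $\delta=0$, non-linear SDPI for this class were
obtained in~\cite{ZA23,ZADC24}. In the quantum setting, linear SDPI were
obtained in~\cite{NW25,WDH25}. Nuradha, George and
Hirche~\cite[Theorem~1]{NGH25} proved the non-linear SDPI for quantum channels
and all $\delta$, and applied it to mixing times and to the composition of
private channels.

The proof in~\cite{NGH25}, like that of its classical
counterpart~\cite{NGH26}, deduces the non-linear inequality from a family of
linear ones, one for each order of the divergence. Shi and
Wang~\cite[Theorem~11]{SW26} have since given a shorter derivation of those
linear bounds. The aim of this work is to show that the non-linear inequality
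is easier to prove without them.

\subsection{Contributions}

\begin{itemize}
\item We give a direct, self-contained proof of~\cite[Theorem~1]{NGH25},
restated as Theorem~\ref{thm:main}. The argument divides by neither the input
divergence nor $\gamma-1$, so boundary cases need no separate treatment.
Remark~\ref{rem:compare} compares it with the earlier proofs. The linear SDPI,
previously an ingredient, becomes a consequence (Corollary~\ref{cor:linear}).

\item We read off two by-products, neither of which is needed for the theorem.
Proposition~\ref{prop:achieve} shows that the bound is attained for every pair
of states and all parameters. Proposition~\ref{prop:curve} gives an exact
expression for the $F_\gamma$ curve of any channel.
\end{itemize}

\noindent\textit{Note on earlier ideas.} The closest precedent for our method
is the work of Guan, Fang, Huang and Ying~\cite{GFHY23}; see
also~\cite{Guan24}. They express the privacy parameters of a quantum algorithm,
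for inputs at bounded trace distance, through the extreme eigenvalues of
pulled-back measurement operators. We use the same eigenvalues, with the
smaller quantity $E_{\gamma'}$ in place of the trace distance. Bounding
contraction by the oscillation of a pulled-back function is the familiar dual
view of Dobrushin's coefficient~\cite{Dob56}. Applying a privacy constraint to
a test and to its complement is standard~\cite{KOV17,HRF23}, and is done
in~\cite{NGH25,SW26} too. Our contribution is to combine these ideas into a
direct proof.

\section{Notations and Preliminaries}

Hilbert spaces are finite-dimensional. A state is a positive semidefinite
operator of trace one, and a test is an operator $M$ with $0\le M\le I$. We
write $X_+$ for the positive part of a Hermitian operator $X$, and
$(x)_+=\max\{x,0\}$ for real $x$. For $\gamma\ge1$, the hockey-stick divergence
of order $\gamma$ is
$E_\gamma(\rho\Vert\sigma)\coloneqq\Tr[(\rho-\gamma\sigma)_+]$.
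Since $X\le X_+$ and $X_+\ge0$, we have for every scalar $w\ge0$ that
\begin{equation}\label{eq:var}
0\le B\le wI\quad\Longrightarrow\quad
\Tr[B(\rho-\gamma\sigma)]\le w\,E_\gamma(\rho\Vert\sigma).
\end{equation}
Equality holds when $B$ is $w$ times the projector onto the support of
$(\rho-\gamma\sigma)_+$. The case $w=1$ is the usual variational formula: the
divergence $E_\gamma(\rho\Vert\sigma)$ is the maximum of
$\Tr[M(\rho-\gamma\sigma)]$ over tests $M$. In particular, it lies in $[0,1]$.

\subsection{Channels and the Noise Criterion}

A channel $\cN$ is a completely positive, trace-preserving linear map. Its
adjoint is determined by $\Tr[\cN^\dagger(M)X]=\Tr[M\cN(X)]$. For $\gamma\ge1$
and $\delta\in[0,1]$, we follow~\cite{NGH25} and write
$\cN\in\cB^{\gamma,\delta}$ if $E_\gamma(\cN(\omega)\Vert\cN(\tau))\le\delta$
for all states $\omega,\tau$. By the variational formula, this means that
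\begin{equation}\label{eq:noise}
\Tr[M\cN(\omega)]\le\gamma\Tr[M\cN(\tau)]+\delta
\qquad\text{for all tests $M$ and states $\omega,\tau$.}
\end{equation}

\section{Strong Data-Processing}

In this section, we prove the non-linear SDPI and show that it is attained.
For comparison only, we first list the results on which the proof
in~\cite{NGH25} rests. Here $\eta_\beta(\cN)$ is the least $\eta\ge0$ such that
$E_\beta(\cN(\rho)\Vert\cN(\sigma))\le\eta\,E_\beta(\rho\Vert\sigma)$ for all
states $\rho,\sigma$.
\begin{enumerate}
\item \textit{Change of order} \cite[Lemma~1]{NGH25}; classically,
\cite{BBGG19}. Let $t=E_{\gamma'}(\rho\Vert\sigma)>0$. Normalizing the positive
and negative parts of $\rho-\gamma'\sigma$ gives
\[
E_{\gamma'}(\cN(\rho)\Vert\cN(\sigma))\le t\,\eta_\beta(\cN),
\qquad \beta=1+(\gamma'-1)/t.
\]
\item \textit{Comparison of orders} \cite[Proposition~1]{NGH25}; classically,
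\cite{ZADC24}. For $1\le\beta\le\gamma$,
\[
E_\beta(\omega\Vert\tau)\le\frac{\gamma-\beta}{\gamma+1}
+\frac{\beta+1}{\gamma+1}
\max\{E_\gamma(\omega\Vert\tau),E_\gamma(\tau\Vert\omega)\}.
\]
\item \textit{Linear SDPI at every order} \cite[Proposition~3]{NGH25}. The
coefficient $\eta_\beta$ is reduced to orthogonal pure inputs
by~\cite{HRF23}. It is then bounded by the second item when $\beta\le\gamma$,
and by monotonicity in the order when $\beta\ge\gamma$.
\end{enumerate}
The proof below uses none of these.

\begin{theorem}[{Nuradha, George and Hirche~\cite[Theorem~1]{NGH25}}]
\label{thm:main}
Fix $\gamma,\gamma'\ge1$ and $\delta\in[0,1]$. For every
$\cN\in\cB^{\gamma,\delta}$ and all states $\rho,\sigma$, with
$t\coloneqq E_{\gamma'}(\rho\Vert\sigma)$,
\begin{equation}\label{eq:main}
E_{\gamma'}(\cN(\rho)\Vert\cN(\sigma))\le
\max\left\{\frac{(\gamma+2\delta-1)\,t-(\gamma'-1)(1-\delta)}{\gamma+1},\
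\delta t\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $w(u)\coloneqq\delta+(\gamma-1)u$ and
$c\coloneqq\frac{1-\delta}{\gamma+1}$, so that
$w(c)=\frac{\gamma+2\delta-1}{\gamma+1}$.

Fix a test $M$, and let $a$ and $b$ be the smallest and largest eigenvalues of
$A\coloneqq\cN^\dagger(M)$. Each equals $\Tr[M\cN(\omega)]\ge0$ for a
corresponding eigenstate $\omega$. Hence~\eqref{eq:noise}, applied to $M$ and
to $I-M$, gives
\begin{equation}\label{eq:two}
b\le\gamma a+\delta,\qquad 1-a\le\gamma(1-b)+\delta.
\end{equation}
The first inequality says that $b-a\le w(a)$, and the sum of the two says that
$b-a\le w(c)$. Thus $0\le A-aI\le w(u)I$ for $u\coloneqq\min\{a,c\}$. By
\eqref{eq:var} and $a\ge u$,
\begin{align}
\Tr[M(\cN(\rho)-\gamma'\cN(\sigma))]
&=\Tr[(A-aI)(\rho-\gamma'\sigma)]-(\gamma'-1)a \label{eq:shift}\\
&\le w(u)\,t-(\gamma'-1)u. \label{eq:affine}
\end{align}
The last expression is affine in $u\in[0,c]$, so it is at most the larger of
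its values at $u=c$ and $u=0$. These are the two entries
in~\eqref{eq:main}. Maximizing over $M$ completes the proof.
\end{proof}

\begin{remark}[Comparison with Earlier Proofs]\label{rem:compare}
The shortest proof we can assemble from earlier work applies the bound in the
proof of~\cite[Theorem~11]{SW26} directly to the two normalized states of the
first item above. This already avoids the reduction to pure inputs. It still
has to construct those states, pass to the order $\beta$, and treat $t=0$
separately, since $\beta$ is then undefined. For $\beta<\gamma$, it combines
two inequalities of the form~\eqref{eq:two} with the weights
$(\gamma\beta-1)/(\gamma^2-1)$ and $(\gamma-\beta)/(\gamma^2-1)$. It uses
another estimate for $\beta\ge\gamma$, and finally substitutes for $\beta$.

The shift in~\eqref{eq:shift} removes this work by separating the states from
the channel. The states enter only through~\eqref{eq:var}. The noise criterion
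is needed only to bound the width $b-a$, which depends on neither $t$ nor
$\gamma'$, and so an unweighted sum suffices. The two branches
of~\eqref{eq:main} are the two endpoint values of the single
bound~\eqref{eq:affine}.
\end{remark}

\begin{remark}[Scope of the Argument]
The proof uses only that $\cN$ is positive and trace-preserving. It also works
in infinite dimensions: take $a$ and $b$ to be the infimum and supremum of
$\Tr[M\cN(\omega)]$ over states, and obtain~\eqref{eq:two} as a limit. For a
Markov kernel $K$ between arbitrary measurable spaces, the same steps apply to
the function $A(x)=K(S|x)$ of an output event $S$. This
gives~\cite[Theorem~1]{NGH26}.
\end{remark}

We keep the notation $w$ and $c$ for the rest of this section. Next, we recover
the bound on the contraction coefficient in~\cite[Proposition~3]{NGH25}; see
also~\cite{WDH25,SW26}.

\begin{corollary}\label{cor:linear}
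If $\cN\in\cB^{\gamma,\delta}$ and $\gamma'\ge1$, then
\begin{equation}
\eta_{\gamma'}(\cN)\le\delta+\frac{1-\delta}{\gamma+1}\,(\gamma-\gamma')_+.
\end{equation}
\end{corollary}

\begin{proof}
Since $t\le1$, the first entry in~\eqref{eq:main} satisfies
\[
w(c)\,t-(\gamma'-1)c\le\bigl(w(c)-(\gamma'-1)c\bigr)t
=\bigl(\delta+(\gamma-\gamma')c\bigr)t.
\]
The second entry is $\delta t$.
\end{proof}

To attain the bound, we choose $A$ so that~\eqref{eq:affine} is an equality.

\begin{proposition}[Achievability]\label{prop:achieve}
For all $\gamma,\gamma'\ge1$, $\delta\in[0,1]$ and states $\rho,\sigma$, some
binary measurement channel in $\cB^{\gamma,\delta}$ gives equality
in~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Let $\Pi$ project onto the support of $(\rho-\gamma'\sigma)_+$. For
$u\in\{0,c\}$, define
\begin{equation}
A_u\coloneqq uI+w(u)\Pi,\qquad
\cN_u(\omega)\coloneqq\Tr[A_u\omega]\,|0\rangle\!\langle0|
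+\Tr[(I-A_u)\omega]\,|1\rangle\!\langle1|.
\end{equation}
Since $u\le c$, we have $u+w(u)=\gamma u+\delta\le1-u$. So $\cN_u$ is a
channel, and each outcome has probability at least $u$ on every input. The
probabilities $p$ and $q$ of the same outcome on inputs $\omega$ and $\tau$
differ by at most $w(u)$. Therefore
\[
p-\gamma q=(p-q)-(\gamma-1)q\le w(u)-(\gamma-1)u=\delta.
\]
Both eigenvalues of $\cN_u(\omega)-\gamma\cN_u(\tau)$ are thus at most
$\delta$. They sum to $1-\gamma\le0$, so at most one is positive, and
$\cN_u\in\cB^{\gamma,\delta}$. Finally, the test $|0\rangle\!\langle0|$ gives
\[
E_{\gamma'}(\cN_u(\rho)\Vert\cN_u(\sigma))
\ge\Tr[A_u(\rho-\gamma'\sigma)]=w(u)\,t-(\gamma'-1)u.
\]
For the better of the two choices of $u$, this is the right-hand side
of~\eqref{eq:main}.
\end{proof}

The channel $\cN_c$ is the one in~\cite[Remark~2]{NGH25}, and it gives equality
when $\delta=0$ or $(\gamma-1)t\ge\gamma'-1$. The channel $\cN_0$ covers the
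remaining range. Both are coarse-grainings of the four-outcome randomized
response of~\cite{KOV17}, in the form that Shi and
Wang~\cite[Theorem~11]{SW26} use to attain Corollary~\ref{cor:linear}.

\section{$F_\gamma$ Curves}

In this section, we show that keeping only the two extreme eigenvalues loses
nothing, even for a fixed channel. For $\gamma\ge1$ and $t\in[0,1]$, the
$F_\gamma$ curve~\cite{ZADC24,NGH25} of a channel $\cN$ is
\begin{equation}
F_\gamma^{\cN}(t)\coloneqq\sup_{\rho,\sigma}
\{E_\gamma(\cN(\rho)\Vert\cN(\sigma)):E_\gamma(\rho\Vert\sigma)\le t\}.
\end{equation}

\begin{proposition}\label{prop:curve}
Let $\cN$ be any channel, and let $a_M$ and $b_M$ be the smallest and largest
eigenvalues of $\cN^\dagger(M)$. For $\gamma\ge1$ and $t\in[0,1]$,
\begin{equation}\label{eq:curve}
F_\gamma^{\cN}(t)=\max_{0\le M\le I}\{(b_M-a_M)\,t-(\gamma-1)\,a_M\}.
\end{equation}
\end{proposition}

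\begin{proof}
The upper bound follows from the identity~\eqref{eq:shift} at order $\gamma$,
together with~\eqref{eq:var} for $w=b_M-a_M$. For the lower bound, fix $M$ and
let $\phi$ and $\psi$ be eigenstates of $\cN^\dagger(M)$ for $a_M$ and $b_M$.
Take $\sigma=\phi$ and $\rho=t\psi+(1-t)\phi$. Then
$\rho-\gamma\sigma\le t\psi$, so $E_\gamma(\rho\Vert\sigma)\le t$. Moreover,
$\Tr[M(\cN(\rho)-\gamma\cN(\sigma))]=(b_M-a_M)t-(\gamma-1)a_M$.
\end{proof}

The expression in braces and this pair of states were found in~\cite{GFHY23}
for the constraint $E_1(\rho\Vert\sigma)\le t$. Proposition~\ref{prop:curve}
says that the weaker constraint $E_\gamma(\rho\Vert\sigma)\le t$ has the same
optimum.

\section{Conclusion and Future Work}

We proved the non-linear SDPI of~\cite{NGH25} in full from the variational
formula and two instances of the noise criterion. The same calculation gives
the linear SDPI, channels that attain both branches of the bound, and an exact
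expression for the $F_\gamma$ curve. The argument relies on the noise criterion
holding for all inputs, including the extreme eigenstates of $\cN^\dagger(M)$.
It would be useful to find an equally direct argument when the criterion holds
only on a restricted set of inputs, such as states of bounded energy.

\begin{thebibliography}{99}

\bibitem{Dob56}
R.~L. Dobrushin.
``Central limit theorem for nonstationary Markov chains. I''.
Theory of Probability \& Its Applications \textbf{1}, 65--80 (1956).

\bibitem{PW16}
Y.~Polyanskiy and Y.~Wu.
``Dissipation of information in channels with input constraints''.
IEEE Transactions on Information Theory \textbf{62}, 35--55 (2016).

\bibitem{SW12}
N.~Sharma and N.~A. Warsi.
``On the strong converses for the quantum channel capacity theorems'' (2012).
arXiv:1205.1712.

\bibitem{HRF23}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a.
``Quantum differential privacy: An information theory perspective''.
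IEEE Transactions on Information Theory \textbf{69}, 5771--5787 (2023).

\bibitem{ZA23}
B.~Zamanlooy and S.~Asoodeh.
``Strong data processing inequalities for locally differentially private
mechanisms''.
IEEE International Symposium on Information Theory, 1794--1799 (2023).

\bibitem{ZADC24}
B.~Zamanlooy, S.~Asoodeh, M.~Diaz, and F.~P. Calmon.
``$E_\gamma$-mixing time''.
IEEE International Symposium on Information Theory, 3474--3479 (2024).

\bibitem{NW25}
T.~Nuradha and M.~M. Wilde.
``Contraction of private quantum channels and private quantum hypothesis
testing''.
IEEE Transactions on Information Theory \textbf{71}, 1851--1873 (2025).

\bibitem{WDH25}
N.~A. Warsi, A.~Dasgupta, and M.~Hayashi.
``Quantum information ordering and differential privacy'' (2025).
arXiv:2511.01467.

\bibitem{NGH25}
T.~Nuradha, I.~George, and C.~Hirche.
``Non-linear strong data-processing for quantum hockey-stick divergences''
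(2025). arXiv:2512.16778.

\bibitem{NGH26}
T.~Nuradha, I.~George, and C.~Hirche.
``Information contraction under $(\varepsilon,\delta)$-differentially private
mechanisms'' (2026). arXiv:2601.16845.

\bibitem{SW26}
X.~Shi and Y.~Wang.
``Quantum probabilistic local differential privacy: Exact profiles,
contraction, and private inference'' (2026). arXiv:2607.06307.

\bibitem{GFHY23}
J.~Guan, W.~Fang, M.~Huang, and M.~Ying.
``Detecting violations of differential privacy for quantum algorithms''.
ACM Conference on Computer and Communications Security (2023).
arXiv:2309.04819.

\bibitem{Guan24}
J.~Guan.
``Optimal mechanisms for quantum local differential privacy'' (2024).
arXiv:2407.13516.

\bibitem{KOV17}
P.~Kairouz, S.~Oh, and P.~Viswanath.
``The composition theorem for differential privacy''.
IEEE Transactions on Information Theory \textbf{63}, 4037--4049 (2017).

\bibitem{BBGG19}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek.
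``Privacy amplification by mixing and diffusion mechanisms''.
Advances in Neural Information Processing Systems \textbf{32} (2019).
arXiv:1905.12264.

\end{thebibliography}
\end{document}
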